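\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gh}{\widehat G}
\newcommand{\Fh}{\widehat F}
\newcommand{\Ah}{\widehat A}
\newcommand{\Uh}{\widehat U}
\newcommand{\Sh}{\widehat S}
\newcommand{\hh}{\widehat h}
\newcommand{\ph}{\widehat\pi}
\newcommand{\qh}{\widehat q}
\DeclareMathOperator{\tv}{tv}

\title{Can an outcome model make up for wrong censoring weights?\\
Minimax limits of double robustness in conformal calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
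When labels are missing at random, the bias of doubly robust calibration is bounded
by the product of the errors of two fitted models. We show that under right
censoring no procedure has this property for errors measured on the survival curves.
We study competing-risks prediction sets at a fixed horizon under conditionally
independent censoring, with no smoothness assumed in the covariates. The fitted
models satisfy positivity, have densities bounded below on a common interval, and
give scores without ties. If the censoring curve and the incidence curves are
accurate to $e_G$ and $e_F$ uniformly in time, the minimax coverage error has order
$\min(e_G,e_F)$, up to a term of order $n^{-1/2}$. If the errors also have total
variation at most $v_G$ and $v_F$, the order is $\min(e_Gv_F,\,e_Fv_G)$. Augmented
inverse weighting attains it. The lower bound holds at every sample size, and it
persists when either the class probabilities or the censoring model is exactly right
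and the analyst does not know which. Every procedure that is valid whenever the class
probabilities are right therefore returns oversized sets at some law where the
censoring model is right. For a binary label, and validity without a positivity
bound, we identify exactly the laws at which this happens. The same rates govern the
estimation of a cumulative incidence, so uniform rates of $n^{-1/4}$ for both models
are not enough for any estimator to be uniformly root-$n$ consistent.
\end{abstract}

\section{Introduction}

A prediction set for the cause of failure by a horizon has to be calibrated on
subjects whose labels may be censored. Two fitted models are available for the task.
The outcome model supplies the score, and the censoring model supplies the weights.

Yang and Zhao (2026) cross the cases in which each model is right or wrong. They
prove a coverage floor for weighted calibration whose penalty is of first order in
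the uniform error of the censoring curve. They also find that the true class
probabilities do not rescue calibration with missing or incorrect weights, and they
conclude that in their designs the censoring model is what matters. These findings
concern two particular procedures. Experience with missing data suggests that a third
would do better. It would be accurate when either model is right, and its error would
be the product of the two model errors when both are nearly right.

We prove that no such procedure exists. Throughout, censoring is independent given the
covariates and the true curves may depend on the covariates arbitrarily. The paper
makes three contributions.
\begin{enumerate}
\item \emph{The errors of the two models do not multiply.} For every pair of fitted
models satisfying Assumptions~\ref{as:fit} and~\ref{as:dens} (positivity, no ties,
and densities bounded below on an interval), we determine the order of the minimax
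coverage error (Theorem~\ref{thm:main}). With uniform errors $e_G$ and $e_F$ it is
$\min(e_G,e_F)$ for large $n$. The order of the penalty of Yang and Zhao thus cannot
be improved by an outcome model that is as accurate as the censoring model. Product
bounds need control of total variation, and the theorem says how much that buys. The
conclusion extends to estimating a cumulative incidence (Corollary~\ref{cor:est}).

\item \emph{A correct score cannot give protection for free.} Under the same
assumptions, suppose that a procedure, of any form, is valid whenever the class
probabilities at the horizon are right. Then there is a law with a correct censoring
model at which its sets are on average no smaller than those of the fitted model,
although smaller sets would cover (Theorem~\ref{thm:size}). The gap does not shrink
with $n$. It is specific to right censoring, since the coverage bias disappears once
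censoring times are recorded for the subjects who fail (Proposition~\ref{prop:I}).

\item \emph{An exact boundary for a binary label.} When validity is required without a
positivity bound, explicit linear inequalities on the observed law decide whether a
procedure valid under either model can shrink the fitted model's sets
(Theorem~\ref{thm:binary}). They give in closed form the range of event probabilities
that no amount of data can separate from the fitted one (Corollary~\ref{cor:range}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{Order of the worst-case coverage error as $n\to\infty$, under
Assumptions~\ref{as:ind} to~\ref{as:dens}. The middle column is minimax. The last
column is an upper bound for Type-I censoring, in which every censoring time is
recorded.}
\label{tab:summary}
\small
\begin{tabular}{@{}lcc@{}}
\toprule
what is known & right censoring & Type-I censoring\\
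\midrule
uniform errors at most $e_G$ and $e_F$ & $\min(e_G,e_F)$ & $e_Ge_F$\\
also total variations at most $v_G$ and $v_F$ & $\min(e_Gv_F,\,e_Fv_G)$ & $e_Ge_F$\\
only that the score or the censoring model is right & a positive constant & $0$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the rates. The mechanism is geometric. As time runs,
the errors of the two curves trace a path in the plane, and the bias is the area that
the path encloses. Many small loops enclose an area of the order of their diameter.
We construct two subpopulations that run such loops from opposite sides and whose
pooled data are exactly those of a population with a correct censoring model.

\paragraph{Related work.}
The first-order penalty for estimated weights is due to Lei and Cand\`es (2021).
Yang, Kuchibhotla and Tchetgen Tchetgen (2024) obtain a product bias under covariate
shift. Under Type-I censoring, Cand\`es, Lei and Ren (2023) and Gui et al.\ (2024)
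obtain double robustness from a correct conditional quantile alone. For general right
censoring, Sesia and Svetnik (2025) impute the censoring times and secure double
robustness by never reporting a bound more aggressive than the model's own.
Theorems~\ref{thm:size} and~\ref{thm:binary} show that, for labels at a horizon, a
safeguard of this kind cannot be avoided. Farina et al.\ (2026), Si and Qiu (2025),
Sesia and Svetnik (2026) and Wang et al.\ (2026) calibrate with augmented inverse
weighting, which goes back to Robins and Rotnitzky (1992) and uses the whole outcome
curve. Our upper bound uses the same estimator and a standard form of its remainder.

Ying (2023) observes that in continuous time this remainder is a Stieltjes integral
which the usual product conditions do not control, and Wang, Ying and Xu (2024) impose
a condition on such an integral directly. Those results concern particular estimators.
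We know of no earlier proof that every procedure fails. That area is not continuous in
the uniform norm is familiar from rough path theory (Lyons, 1998).

Our minimax formulation is the structure-agnostic one of Balakrishnan, Kennedy and
Wasserman (2023). In that formulation Jin and Syrgkanis (2024) show that the product
rate is optimal for treatment effects. Hiding a mixture in a fine partition of the
covariates is a device of Robins and Ritov (1997) and Robins et al.\ (2009). Cand\`es,
Lei and Ren (2023, Theorem~1) and Yang, Kuchibhotla and Tchetgen Tchetgen (2024) prove
impossibility results in which neither model is known, whereas here one of them is
exactly right. Theorem~\ref{thm:binary} is a partial identification result in the
tradition of Peterson (1976).

\section{Problem and procedures}

Rescale time so that the horizon is $1$. A subject has covariates $X\in\mathbb R^p$
with law $\mu$, an event time $T>0$, a cause $\varepsilon\in\{1,\dots,K\}$ and a
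censoring time $C\le1$, where $C=1$ means complete follow-up. The label is
$Y=\varepsilon\1\{T\le1\}$. With $m=\min(T,1)$ and $\Delta=\1\{C\ge m\}$, the
observation is $(X,\min(m,C),\Delta,\Delta Y)$. For $t\in[0,1]$ write
\[
F_k(t\mid x)=\Prob(T\le t,\varepsilon=k\mid X=x),\qquad
G(t\mid x)=\Prob(C\ge t\mid X=x),\qquad U=1-\sum_kF_k .
\]
The class probabilities are $\pi_k(x)=F_k(1\mid x)$ and $\pi_0(x)=U(1\mid x)$. Let
$A_\ell(t\mid x)=\Prob(T>t,Y=\ell\mid X=x)$, so that $A_k=\pi_k-F_k$ and $A_0=\pi_0$.
Hats denote the same quantities under a fixed fitted law. We often omit $x$.

The score is $1-\ph_\ell(x)$. It is \emph{correct} if $\pi=\ph$, which says nothing
about when events occur before the horizon. A threshold $q$ gives the set and coverage
\[
S_q(x)=\{\ell:\ph_\ell(x)\ge1-q\},\qquad H_P(q)=P\{Y\in S_q(X)\}.
\]
Write $H_0$ for the coverage under a correct score and $q_\alpha$ for the largest
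solution of $H_0(q)=1-\alpha$, where $0<\alpha<1$. We call $S_{q_\alpha}$ the
\emph{model's own set}. Put $\bar\alpha=\min(\alpha,1-\alpha)$.

Let $\|\cdot\|_\infty$ and $\tv(\cdot)$ be the supremum norm and the total variation
in $t$. Fix $0<e_G\le v_G\le2$ and $0<e_F\le v_F\le2$. The class $\Pc$ consists of
the laws that satisfy Assumption~\ref{as:ind} and for which the four functions of $x$
\begin{equation}\label{eq:errors}
\|G-\Gh\|_\infty,\qquad \tv(G-\Gh),\qquad
\sum_k\|F_k-\Fh_k\|_\infty,\qquad \sum_k\tv(F_k-\Fh_k)
\end{equation}
have $L_2(\mu)$ norms at most $e_G$, $v_G$, $e_F$ and $v_F$. A bound equal to $2$ is
no restriction. Define
\[
\delta=\min(e_Gv_F,\ e_Fv_G),\qquad
\Pc_\pi=\{P\in\Pc:\pi=\ph\},\qquad \Pc_G=\{P\in\Pc:G=\Gh\}.
\]

A procedure may use $n$ calibration observations, the fitted law, $\mu$, the four
bounds and independent randomness. It is \emph{valid} at $P$ if its set $\Sh$ has
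marginal coverage $P\{Y\in\Sh(X)\}\ge1-\alpha$ for a new subject. Marginal coverage
can be made exact by returning all labels or none at random. We therefore judge
general sets by their size, and thresholds by their coverage given the data,
\[
R_n(\mathcal Q)=\inf_{\qh}\ \sup_{P\in\mathcal Q}\ \E_P\big|H_P(\qh)-(1-\alpha)\big| .
\]

The \emph{augmented procedure} is as follows. Put $\hh_\ell=\Ah_\ell/\Uh$ and
$W(t)=\1\{C\ge t\}/\Gh(t\mid X)$. This process is left-continuous, and its Stieltjes
measure gives $[0,t)$ the mass $W(t)-1$. The pseudo-labels
\begin{equation}\label{eq:xi}
\xi_\ell=\1\{Y=\ell\}\,W(m)-\int_{[0,m)}\hh_\ell(t\mid X)\,dW(t)
\end{equation}
are observable, because $W$ vanishes after $C$. The threshold is
\begin{equation}\label{eq:aug}
\qh_{\rm aug}=\inf\{q:H_n(q)\ge1-\alpha\},\qquad
H_n(q)=\frac1n\sum_{i=1}^n\ \sum_{\ell\in S_q(X_i)}\xi_{i\ell}.
\end{equation}

\begin{assumption}[Sampling]\label{as:ind}
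The calibration and test subjects are i.i.d., $X$ has law $\mu$, and $C$ is
independent of $(T,\varepsilon)$ given $X$.
\end{assumption}

\begin{assumption}[Fitted positivity and no ties]\label{as:fit}
For some $g>0$, $\Gh(1\mid x)\ge g$ and $\ph_0(x)\ge g$ for all $x$. Each
$\ph_\ell(X)$ has an atomless law. In particular $\mu$ is atomless and every $H_P$ is
continuous.
\end{assumption}

\begin{assumption}[Fitted densities]\label{as:dens}
The fitted curves are absolutely continuous in $t$. There are an interval
$I\subset[0,1]$ and $\kappa\in(0,1]$ such that $\Fh_k'\ge\kappa/|I|$ and
$-\Gh'\ge\kappa/|I|$ almost everywhere on $I$, for all $k$ and $x$.
\end{assumption}

Assumption~\ref{as:dens} is needed only for lower bounds. It holds, for example, for
exponential or Weibull regressions with bounded linear predictors.

\section{The limits of double robustness}

The first lemma is the main construction. For every small change of the class
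probabilities, it produces a law with a correct censoring model whose data can be
imitated exactly by mixing two laws with a correct score.

\begin{lemma}[Exact imitation]\label{lem:mimic}
Under Assumptions~\ref{as:fit} and~\ref{as:dens} there is
$\lambda\in[(\kappa g)^2\delta/3200,\,1]$ with the following property. For any
measurable $d(x)\in\mathbb R^{K+1}$ that is a difference of two coordinate vectors,
there are $P^+,P^-\in\Pc_\pi$ and $P^\circ\in\Pc_G$ such that
\begin{enumerate}
\item[\rm(i)] $P^\circ$ has class probabilities $\ph(x)+\lambda d(x)$;
\item[\rm(ii)] given $X=x$, an observation has the same law under $P^\circ$ as under
$\frac12(P^++P^-)$.
\end{enumerate}
All three laws meet the bounds on \eqref{eq:errors} at every $x$. Their event and
censoring densities on $(0,1)$ lie between $1/2$ and $3/2$ times the fitted ones, and
their censoring curves are at least $0.9\,\Gh$.
\end{lemma}

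The mixture in (ii) need not satisfy independent censoring. The next lemma replaces it
by laws that do.

\begin{lemma}[Hiding a mixture in the covariates]\label{lem:hide}
Let $\mu$ be atomless and let $P^z$, $z\in[0,1]$, be a measurable family of laws
satisfying Assumption~\ref{as:ind}. Suppose that, given $X$, an observation has the
same law under $P$ as under $\int_0^1P^z\,dz$. Let $\mathcal Q$ be the set of laws
obtained by partitioning the covariate space into finitely many cells and using the
conditional law of one $P^z$ on each cell. Then for every $n$ and every, possibly
randomised, function $\varphi$ of the calibration data with values in $[0,1]$,
\[
\E_P\,\varphi\ \le\ \sup_{Q\in\mathcal Q}\E_Q\,\varphi .
\]
\end{lemma}

\begin{theorem}[Minimax coverage error]\label{thm:main}
Under Assumptions~\ref{as:ind} and~\ref{as:fit}, for every $n$,
\[
\sup_{P\in\Pc}\E_P\big|H_P(\qh_{\rm aug})-(1-\alpha)\big|
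\ \le\ \frac{8\delta}{g^2}+\frac{8(K+1)}{g\sqrt n}.
\]
If Assumption~\ref{as:dens} also holds, there is $c>0$, depending only on $\alpha$,
$g$ and $\kappa$, such that for every $n$
\[
R_n(\Pc)\ \ge\ R_n(\Pc_\pi\cup\Pc_G)\ \ge\ c\,\big\{\delta+\min(e_F,n^{-1/2})\big\}.
\]
In particular, when $e_F\ge n^{-1/2}$ both minimax errors have order
$\min(e_Gv_F,\,e_Fv_G)+n^{-1/2}$.
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}. Taking $v_G=v_F=2$ gives the first row of
Table~\ref{tab:summary}. With only uniform errors known, the two models together are
then worth no more, in order, than the better one alone. The augmented procedure does
not need to know which one that is. Taking all four bounds equal to $2$ gives the last
row. There the score or the censoring model is exactly right, and the error still does
not tend to zero.

The theorem also locates the product rate. If $G$ and $\Gh$ change only at $J$ dates,
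then $\tv(G-\Gh)\le2J\|G-\Gh\|_\infty$, and the upper bound has order at most
$Je_Ge_F+n^{-1/2}$. This improves on $\min(e_G,e_F)$ only when both errors are below
$1/J$.

\begin{corollary}[Estimating an incidence]\label{cor:est}
Under Assumptions~\ref{as:ind} to~\ref{as:dens}, the bounds of
Theorem~\ref{thm:main} also hold for the minimax mean absolute error of estimating
$P(Y=\ell)$, for each $\ell$. In particular, let $v_G=v_F=2$, $e_G=n^{-r_G}$ and
$e_F=n^{-r_F}$ with $r_G,r_F\in(0,\frac12]$, and keep $g$ and $\kappa$ fixed. The
minimax error then has order $n^{-\max(r_G,r_F)}$.
\end{corollary}

So the familiar sufficient condition $r_G+r_F\ge\frac12$ for the root-$n$ rate becomes
the necessary and sufficient condition $\max(r_G,r_F)=\frac12$. The next theorem drops
the restriction to thresholds.

\begin{theorem}[The price of validity at a correct score]\label{thm:size}
Under Assumptions~\ref{as:ind} to~\ref{as:dens} there is $P^\circ\in\Pc_G$ with the
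following property. For every $n$ and every set-valued procedure that is valid on
$\Pc_\pi$,
\[
\E_{P^\circ}|\Sh(X)|\ \ge\ \E|S_{q_\alpha}(X)|\ \ge\
\E|S_{q^\circ}(X)|+\frac{\bar\alpha(\kappa g)^2}{3200}\,\delta ,
\]
where $q^\circ$ is any threshold with $H_{P^\circ}(q^\circ)=1-\alpha$.
\end{theorem}

At $P^\circ$ the weights are exactly right, and weighted calibration has coverage
tending to $1-\alpha$. A procedure that also wants the protection of a correct score
has to forgo the resulting reduction in size. One more recorded bit per subject
changes the picture. The following is the standard missing-at-random calculation,
included for comparison.

\begin{proposition}[Type-I censoring]\label{prop:I}
Suppose that $B=\1\{C=1\}$ is observed for every subject, and run \eqref{eq:aug} with
$\xi_\ell=\ph_\ell(X)+B\{\1\{Y=\ell\}-\ph_\ell(X)\}/\Gh(1\mid X)$. Under
Assumptions~\ref{as:ind} and~\ref{as:fit} its mean absolute coverage error is at most
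$e_Ge_F/g+8(K+1)/(g\sqrt n)$ on $\Pc$. The first term is absent on $\Pc_\pi\cup\Pc_G$.
\end{proposition}

\subsection{The exact boundary for a binary label}

Let $K=1$. Given $X=x$, let $N_1$ be the sub-distribution of observed event times, $N_c$
that of observed censoring times in $[0,1)$, and $p_0$ the probability of being
observed event-free at the horizon. Write $s=\ph_0(x)$. We call a law
\emph{reconcilable} with the score if, for $\mu$-almost every $x$,
\begin{equation}\label{eq:rec}
(1-s)\,p_0\le s\,N_1(0,1],\qquad
s\,N_1[t,1]\le(1-s)\{p_0+N_c[t,1)\}\quad\text{for all }t\in(0,1].
\end{equation}
The first condition says that $s$ is at least the event-free share among complete
cases. The second says that among subjects still at risk at any time, at most a
fraction $1-s$ is later seen to fail.

Here we impose no error bounds and no positivity on the true law. A procedure is
\emph{score-valid} if it is valid at every law with $\pi=\ph$. It is \emph{doubly
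valid} if it is also valid at every law with $G=\Gh$.

\begin{theorem}[When the model's sets can be shrunk]\label{thm:binary}
Let $K=1$ and let Assumptions~\ref{as:ind} and~\ref{as:fit} hold.
\begin{enumerate}
\item[\rm(a)] If $P$ is reconcilable, every score-valid procedure has
$\E_P|\Sh(X)|\ge\E|S_{q_\alpha}(X)|$, for every $n$.
\item[\rm(b)] There are thresholds $\qh_n$, doubly valid for every $n$, such that at
each $P$ with $G=\Gh$ the coverage $H_P(\qh_n)$ converges in probability. The limit is
$1-\alpha$ if $P$ is not reconcilable, and $\max\{1-\alpha,H_P(q_\alpha)\}$ if it is.
\end{enumerate}
\end{theorem}

Suppose then that the censoring model is right and the model's own set over-covers. A
doubly valid procedure can remove the excess size exactly when \eqref{eq:rec} fails.

\begin{corollary}[Range of the ambiguity]\label{cor:range}
Let $K=1$. Fix $x$, let $\Gh(\cdot\mid x)$ be continuous with $g_x=\Gh(1\mid x)>0$,
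and let $0<s<1$. Over conditional laws with $G=\Gh$ that satisfy \eqref{eq:rec}, the
true event-free probability fills an interval with endpoints
\[
s\,g_x^{(1-s)/s}\qquad\text{and}\qquad\frac{s}{s+g_x(1-s)} .
\]
\end{corollary}

For a fitted event probability of $0.10$ and $g_x=\frac12$, the true event probability
ranges from $0.053$ to $0.167$.

\section{A worked example}

The constants in Lemma~\ref{lem:mimic} are small because the lemma covers every
regular fit. The effect itself can be large, even under positivity. Take a binary
label, an atomless covariate, a fitted event probability of $0.20$ for everyone, and a
censoring model that removes half of the subjects at a single date.
Table~\ref{tab:example} lists three laws.

\begin{table}[h]
\centering
\caption{Two laws with a correct score, and one with a correct censoring model. Events
are early or late relative to the censoring date. In the four observed columns the
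last row is the average of the first two.}
\label{tab:example}
\small
\begin{tabular}{@{}lcccccc@{}}
\toprule
 & $P(Y=1)$ & $G(1)$ & early event & censored & late event & event-free\\
\midrule
early events only & 0.20 & 1.0 & 0.20 & 0 & 0 & 0.80\\
late events only & 0.20 & 0.1 & 0 & 0.90 & 0.02 & 0.08\\
$P^\circ$ & 0.12 & 0.5 & 0.10 & 0.45 & 0.01 & 0.44\\
\bottomrule
\end{tabular}
\end{table}

Let $\alpha=0.1$ and break ties at random. Under $P^\circ$ it is enough to include the
event-free label always and the event label with probability $1/6$, for a mean size of
$1.17$. Under a correct score that rule covers $0.833$, and validity needs a mean size
of $1.5$. By Lemma~\ref{lem:hide}, every procedure that is valid for all correct scores
with $G(1\mid X)\ge0.1$ has mean size at least $1.5$ under $P^\circ$. Type-I data would
tell the two explanations apart. A subject with an early event always has $C=1$ in the
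mixture, and has $C=1$ with probability $\frac12$ under $P^\circ$.

\section{Discussion and limitations}

The failure that Yang and Zhao observe at the true score is not a defect of their two
procedures. Under right censoring, protection against wrong weights that costs nothing
in set size cannot come from the class probabilities alone. It can come from accurate
incidence curves before the horizon, or from recording the censoring times of subjects
who fail. Second-order accuracy needs more than accurate curves. A small error in the
total variation of one of them, that is, in its density, is enough.

The lower bounds are uniform statements. They use laws that change quickly with the
covariates, and they do not rule out consistency at a fixed law or better rates under
smoothness in $x$. The orders in Theorem~\ref{thm:main} match, but the constants do
not. Assumption~\ref{as:dens} excludes step-function fits. When $v_G=v_F=2$, the lower
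bound for $R_n(\Pc)$ still applies, by the triangle inequality, to any fit within
$e_G/2$ and $e_F/2$ of a regular fit with the same class probabilities.
Theorem~\ref{thm:binary} covers one cause only, and its imitating laws may violate
positivity. We have not found the exact boundary for several causes or under a
positivity bound.

\section*{Reproducibility statement}

The paper uses no data and no simulation. Every number follows from the stated
formulas, and all proofs are in Appendix~\ref{sec:proofs}.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.2em}\setlength{\itemindent}{-1.2em}%
\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}
\item S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of
structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\item E. J. Cand\`es, L. Lei and Z. Ren. Conformalized survival analysis.
\emph{Journal of the Royal Statistical Society Series B}, 85(1):24--45, 2023.
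\item R. Farina, E. J. Tchetgen Tchetgen and A. K. Kuchibhotla. Doubly robust and
efficient calibration of prediction sets for right-censored time-to-event outcomes.
\emph{Biometrika}, 113(3):asag036, 2026.
\item Y. Gui, R. Hore, Z. Ren and R. F. Barber. Conformalized survival analysis with
adaptive cut-offs. \emph{Biometrika}, 111(2):459--477, 2024.
\item J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning
for treatment effect estimation. arXiv:2402.14264, 2024.
\item L. Lei and E. J. Cand\`es. Conformal inference of counterfactuals and individual
treatment effects. \emph{Journal of the Royal Statistical Society Series B},
83(5):911--938, 2021.
\item T. J. Lyons. Differential equations driven by rough signals. \emph{Revista
Matem\'atica Iberoamericana}, 14(2):215--310, 1998.
\item A. V. Peterson. Bounds for a joint distribution function with fixed
sub-distribution functions: application to competing risks. \emph{Proceedings of the
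National Academy of Sciences}, 73(1):11--13, 1976.
\item J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA)
asymptotic theory for semi-parametric models. \emph{Statistics in Medicine},
16:285--319, 1997.
\item J. M. Robins and A. Rotnitzky. Recovery of information and adjustment for
dependent censoring using surrogate markers. In \emph{AIDS Epidemiology:
Methodological Issues}, 297--331. Birkh\"auser, 1992.
\item J. M. Robins, E. J. Tchetgen Tchetgen, L. Li and A. van der Vaart.
Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321,
2009.
\item M. Sesia and V. Svetnik. Doubly robust conformalized survival analysis with
right-censored data. arXiv:2412.09729, 2025.
\item M. Sesia and V. Svetnik. Distribution-free selection of low-risk oncology
patients for survival beyond a time horizon. arXiv:2512.18118, 2026.
\item W. Si and H. Qiu. Training-set conditionally valid prediction sets with
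right-censored data. arXiv:2505.02213, 2025.
\item Y. Wang, A. W. Levis, S. Yang and L. Han. History-aware conformal prediction
sets for censored time-to-event outcomes. arXiv:2605.06581, 2026.
\item Y. Wang, A. Ying and R. Xu. Doubly robust estimation under covariate-induced
dependent left truncation. \emph{Biometrika}, 111(3):789--808, 2024.
\item S. Yang and W. Zhao. When does conformal calibration need censoring weights?
Cause-of-failure prediction sets under competing risks. arXiv:2610.08602, 2026.
\item Y. Yang, A. K. Kuchibhotla and E. J. Tchetgen Tchetgen. Doubly robust calibration
of prediction sets under covariate shift. \emph{Journal of the Royal Statistical
Society Series B}, 86(4):943--965, 2024.
\item A. Ying. A cautionary note on doubly robust estimators involving continuous-time
structure. arXiv:2302.06739, 2023.
\end{list}

\appendix
\section{Deferred proofs}\label{sec:proofs}

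We use $\tv(f_1f_2)\le\|f_1\|_\infty\tv(f_2)+\|f_2\|_\infty\tv(f_1)$ throughout, and
$\|f\|_\infty\le\tv(f)$ when $f(0)=0$.

\paragraph{Proof of Lemma~\ref{lem:mimic}.}
\emph{The loops.} Put
\[
J=\Big\lfloor\min\Big(\frac{v_G}{e_G},\frac{v_F}{e_F}\Big)\Big\rfloor\ge1,\qquad
\eta_F=\frac{\kappa g}{40}\,e_F,\qquad \eta_G=\frac{\kappa g}{40}\,e_G .
\]
Then $J\eta_F$ and $J\eta_G$ are at most $\kappa g/20$. Let $(w(t),\gamma(t))$ be
$(0,0)$ outside $I$. On $I$ let it run $J$ times around the rectangle
\[
(0,0)\to(\eta_F,0)\to(\eta_F,\eta_G)\to(0,\eta_G)\to(0,0),
\]
crossing each side at constant speed in time $|I|/(4J)$. Thus $\tv(w)=2J\eta_F$,
$\tv(\gamma)=2J\eta_G$, $w\gamma'\ge0$, and $|w'|,|\gamma'|\le g\kappa/(5|I|)$. The
enclosed area is
\[
\lambda=\int_0^1w\gamma'\,dt=J\eta_F\eta_G .
\]
It is at most $1$, and at least $(\kappa g)^2\delta/3200$ because
$\lfloor y\rfloor\ge y/2$ for $y\ge1$.

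\emph{The three laws.} Fix $x$. Write $f_k=\Fh_k'$ and $\beta=d_0/\ph_0$, so that
$|\beta|\le1/g$. Define
\[
\Phi_k=w\,(\beta\Ah_k-d_k),\qquad \rho(t)=\beta\int_0^tw\gamma' ,
\]
and
\[
F_k^\pm=\Fh_k\pm\Phi_k,\qquad G^\pm=\Gh\,(1+\rho\pm\gamma),\qquad
F_k^\circ(t)=\int_0^t\{f_k(1+\rho)+\Phi_k'\gamma\},\qquad G^\circ=\Gh .
\]
In each law $C$ is independent of $(T,\varepsilon)$ given $X$. The law of
$(T,\varepsilon)$ beyond the horizon plays no role. Since
$\sum_{k\ge1}\Ah_k=\Uh-\ph_0$ and $\sum_{k\ge1}d_k=-d_0$, we have
$\sum_k\Phi_k=\beta w\Uh$. Hence
\begin{equation}\label{eq:U}
U^\pm=\Uh\,(1\mp\beta w),\qquad U^\circ=\Uh\,(1+\rho-\beta w\gamma).
\end{equation}
For the second identity, both sides equal $1$ at $t=0$. The derivative of the right
side is
\[
-\sum_k\{f_k(1+\rho)+\Phi_k'\gamma\}+\Uh(\rho'-\beta w\gamma'),
\]
and the last term is zero.

\emph{They are probability laws.} We have $|\beta w|\le1/20$ and
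$\|\rho\|_\infty=\tv(\rho)\le\lambda/g\le\eta_G/20$. On $I$,
Assumption~\ref{as:dens} gives
\[
|\Phi_k'|\le\frac2g|w'|+|\beta w|f_k\le\frac{f_k}2,\qquad
|\rho'\pm\gamma'|\le2|\gamma'|\le\frac25|\Gh'| .
\]
Off $I$ the left sides vanish. Also $|\rho\pm\gamma|\le2\eta_G\le1/10$ everywhere. So
the derivatives of $F_k^\pm$, $F_k^\circ$ and $G^\pm$ lie between $1/2$ and $3/2$ times
the fitted ones. Moreover $G^\pm(0)=1$, $G^\pm\ge0.9\,\Gh$, and both functions in
\eqref{eq:U} are positive.

\emph{Error bounds.} Since $\sum_k\|\beta\Ah_k-d_k\|_\infty\le3/g$,
\begin{gather*}
\sum_k\|\Phi_k\|_\infty\le\frac{3\eta_F}g\le e_F,\qquad
\sum_k\tv(\Phi_k)\le\frac{7J\eta_F}g\le v_F,\\
\|G^\pm-\Gh\|_\infty\le2\eta_G\le e_G,\qquad
\tv(G^\pm-\Gh)\le5J\eta_G\le v_G,\\
\sum_k\tv(F_k^\circ-\Fh_k)\le\|\rho\|_\infty+\eta_G\sum_k\tv(\Phi_k)
\le\frac{8\lambda}g\le\frac{\eta_F}g\le e_F .
\end{gather*}
So all three laws are in $\Pc$. Because $\Phi_k(1)=0$, the laws $P^\pm$ have a correct
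score.

\emph{Class probabilities.} By \eqref{eq:U},
$\pi_0^\circ=\ph_0(1+\beta\lambda)=\ph_0+\lambda d_0$. For $k\ge1$, integrate by parts,
using $f_k=-\Ah_k'$ and $\rho(0)=\Ah_k(1)=\gamma(0)=\gamma(1)=0$:
\[
\pi_k^\circ-\ph_k=\int_0^1(f_k\rho+\Phi_k'\gamma)
=\int_0^1(\Ah_k\rho'-\Phi_k\gamma')=d_k\int_0^1w\gamma'=\lambda d_k .
\]

\emph{Observed laws.} The law of an observation given $X$ is determined by the
densities $F_k'G$ of observed events and the probability $UG$ of remaining at risk.
Averaging over the sign gives
\begin{align*}
\tfrac12\sum_\pm(f_k\pm\Phi_k')\,\Gh(1+\rho\pm\gamma)&=(F_k^\circ)'\,\Gh,\\
\tfrac12\sum_\pm\Uh(1\mp\beta w)\,\Gh(1+\rho\pm\gamma)&=U^\circ\,\Gh .
\end{align*}
This is (ii). \qed

\paragraph{Proof of Lemma~\ref{lem:hide}.}
Partition the covariate space into $M$ cells of measure $1/M$. Draw
$Z_1,\dots,Z_M$ independently and uniformly on $[0,1]$, and let $Q_Z\in\mathcal Q$ use
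$P^{Z_j}$ on cell $j$. Draw the calibration data from $Q_Z$. Given covariates
$X_1,\dots,X_n$ in distinct cells, the relevant $Z_j$ are independent, so the
observations have the same conditional law as under $P$. Two covariates share a cell
with probability at most $n^2/M$. Therefore
$\E_P\varphi\le\E_Z\E_{Q_Z}\varphi+n^2/M$. Let $M\to\infty$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}, upper bound.}
\emph{The bias.} Let $r=G/\Gh$. For $t<1$ the events $\{m>t\}$ and $\{T>t\}$ agree,
so \eqref{eq:xi} can be written as
\[
\xi_\ell=\1\{Y=\ell\}+\int_{[0,1)}\1\{T>t\}\big(\1\{Y=\ell\}-\hh_\ell(t)\big)\,dW(t).
\]
By Assumption~\ref{as:ind}, $W$ has mean $r$ given $(X,T,\varepsilon)$. Fix $x$ and a
set $S$ of labels. Let $A$, $\Ah$ and $\hh$ be the sums of $A_\ell$, $\Ah_\ell$ and
$\hh_\ell$ over $S$, and put
\[
D=A-\hh U=(A-\Ah)-\hh\,(U-\Uh).
\]
This function is right-continuous and $D(1)=0$. Taking expectations, and then using
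Fubini's theorem,
\begin{equation}\label{eq:bias}
\sum_{\ell\in S}\big\{\E[\xi_\ell\mid X=x]-\pi_\ell(x)\big\}
=\int_{[0,1)}D\,dr=-\int_{(0,1]}(r-1)\,dD .
\end{equation}
Let $a\le v$ and $b\le u$ be the values at $x$ of the four functions in
\eqref{eq:errors}, in that order. We have $0\le\hh\le1$, and $\tv(\hh)\le2/g$ because
$\Ah$ and $\Uh$ are monotone and $\Uh\ge g$. Hence
\[
\|D\|_\infty\le4b,\qquad \tv(D)\le2u+\frac{2b}g\le\frac{4u}g,\qquad
\|r-1\|_\infty\le\frac ag,\qquad \tv(r)\le\frac{2v}g .
\]
The two forms of \eqref{eq:bias} are therefore bounded in absolute value by $8bv/g$
and $4au/g^2$. Take $S=S_q(x)$, integrate over $x$ and apply the Cauchy--Schwarz
inequality to obtain
\[
\sup_q|\E H_n(q)-H_P(q)|\le8\delta/g^2 .
\]

\emph{The fluctuation.} From \eqref{eq:xi}, $|\xi_\ell|\le2/g$ and
$\sum_\ell\xi_\ell=1$. Fix $\ell$ and symmetrise the sum
$n^{-1}\sum_i\xi_{i\ell}\1\{1-\ph_\ell(X_i)\le q\}$, which costs a factor $2$. Given
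the data, the symmetrised sums are partial sums of a martingale in the order of the
scores. Doob's $L_2$ inequality costs another factor $2$. Summing over $\ell$,
\[
\E\sup_q|H_n(q)-\E H_n(q)|\le\frac{8(K+1)}{g\sqrt n}.
\]

\emph{The threshold.} The function $H_n$ is a right-continuous step function, equal to
$0$ for $q<0$ and to $1$ for $q\ge1$. So $H_n(\qh_{\rm aug})\ge1-\alpha>H_n(q)$ for
all $q<\qh_{\rm aug}$. Since $H_P$ is continuous,
$|H_P(\qh_{\rm aug})-(1-\alpha)|\le\sup_q|H_n(q)-H_P(q)|$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}, lower bound.}
\emph{Separation.} Let $d(x)$ be the coordinate vector of a label maximising
$\ph_\ell(x)$ minus that of a label minimising it. A law with class probabilities
$\ph+\lambda d$ has coverage
\[
H_\lambda(q)=H_0(q)+\lambda\,\nu(q),\qquad
\nu(q)=\Prob\{S_q(X)\text{ is neither empty nor full}\}.
\]
If $1-q\le1/(K+1)$, no set $S_q(x)$ is empty, and so $\nu(q)\ge1-H_0(q)$. Otherwise no
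set is full, and so $\nu(q)\ge H_0(q)$. Writing $z=|H_0(q)-(1-\alpha)|$, in both cases
\begin{equation}\label{eq:nu}
\nu(q)\ge\bar\alpha-z .
\end{equation}
For every $q$ and $\lambda\le1$ it follows that
\begin{equation}\label{eq:sep}
|H_0(q)-(1-\alpha)|+|H_\lambda(q)-(1-\alpha)|
\ge\max\{z,\lambda(\bar\alpha-z)\}\ge\bar\alpha\lambda/2 .
\end{equation}

\emph{The term $\delta$.} Apply Lemma~\ref{lem:mimic} with this $d$. Then apply
Lemma~\ref{lem:hide} to $P^\circ$, with $P^z=P^+$ for $z\le\frac12$ and $P^z=P^-$
otherwise. The error bounds hold at every $x$, so $\mathcal Q\subset\Pc_\pi$, and every
law in $\mathcal Q$ has coverage function $H_0$. For any $\qh$, therefore,
\[
\sup_{Q\in\Pc_\pi}\E_Q|H_Q(\qh)-(1-\alpha)|\ \ge\ \E_{P^\circ}|H_0(\qh)-(1-\alpha)| .
\]
The error at $P^\circ$ itself is $\E_{P^\circ}|H_\lambda(\qh)-(1-\alpha)|$. By
\eqref{eq:sep}, one of the two is at least $\bar\alpha\lambda/4$.

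\emph{The sampling term.} Let $P_0$ be the fitted law with $X\sim\mu$. Put
$\lambda'=(\kappa g/4)\min(e_F,n^{-1/2})$, and let $P_1$ have density
$1+\lambda'd_Y(X)/\ph_Y(X)$ with respect to $P_0$. Every $\ph_\ell$ is at least
$\kappa g$, so this is a density. The law $P_1$ has independent censoring with curve
$\Gh$, class probabilities $\ph+\lambda'd$, and
$\sum_k\tv(F_k-\Fh_k)\le2\lambda'\le e_F$. Thus $P_0,P_1\in\Pc_G$. Their chi-squared
divergence is at most $2\lambda'^2/(\kappa g)\le1/(8n)$, so the total variation
distance between the two samples is at most $\frac12(e^{1/8}-1)^{1/2}<\frac12$. By
\eqref{eq:sep} the two errors sum to at least $\bar\alpha\lambda'/4$. Averaging the two
lower bounds completes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:est}.}
For the upper bound, use the sample mean of $\xi_\ell$ and \eqref{eq:bias} with
$S=\{\ell\}$. For the lower bound, let $d$ be the coordinate vector of $\ell$ minus
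that of another label. The targets in the two comparisons above then differ by
$\lambda$ and $\lambda'$, and the triangle inequality replaces \eqref{eq:sep}. The
estimator can be clipped to $[0,1]$, so Lemma~\ref{lem:hide} applies to its loss. When
$v_G=v_F=2$ we have $\delta=2\min(e_G,e_F)$, which gives the last claim. \qed

\paragraph{Proof of Theorem~\ref{thm:size}.}
Take $P^\circ$ and $\mathcal Q$ from the lower bound of Theorem~\ref{thm:main}. Let
\[
\varphi=1-\int\sum_{\ell\in\Sh(x)}\ph_\ell(x)\,d\mu(x).
\]
Under a correct score, $\E\varphi$ is the miscoverage. Validity on $\mathcal Q$ and
Lemma~\ref{lem:hide} give $\E_{P^\circ}\varphi\le\alpha$. With $\tau=1-q_\alpha>0$, for
every $x$,
\[
\sum_\ell\big(\1\{\ell\in\Sh(x)\}-\1\{\ell\in S_{q_\alpha}(x)\}\big)
\big(\ph_\ell(x)-\tau\big)\le0 .
\]
Taking expectations,
\begin{equation}\label{eq:np}
\tau\big\{\E_{P^\circ}|\Sh(X)|-\E|S_{q_\alpha}(X)|\big\}
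\ge\alpha-\E_{P^\circ}\varphi\ge0 .
\end{equation}
By \eqref{eq:nu}, $H_{P^\circ}(q_\alpha)\ge1-\alpha+\bar\alpha\lambda$, so
$q^\circ<q_\alpha$. For nested sets the difference in coverage is at most the
difference in mean size. Hence
$\E|S_{q_\alpha}(X)|-\E|S_{q^\circ}(X)|\ge\bar\alpha\lambda$. \qed

\paragraph{Proof of Proposition~\ref{prop:I}.}
The pseudo-labels are observable, sum to $1$ and are bounded by $2/g$. Their
conditional bias on a set $S$ is
$\{G(1)/\Gh(1)-1\}\sum_{\ell\in S}(\pi_\ell-\ph_\ell)$. It vanishes on
$\Pc_\pi\cup\Pc_G$. In general the sum is at most $\sum_k\|F_k-\Fh_k\|_\infty$ in
absolute value, as one sees by passing to the complement of $S$ if $0\in S$. The rest
of the upper bound of Theorem~\ref{thm:main} is unchanged. \qed

\paragraph{Proof of Theorem~\ref{thm:binary}.}
By Assumption~\ref{as:fit}, $0<s<1$ for almost every $x$.

\emph{Part} (a). Fix $x$ and put $o=(1-s)/s$. For $t\in(0,1]$ and $c\in[0,1]$, let
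$P^{t,c}$ be the conditional law with $C=c$, in which $T=t$ with probability $1-s$ and
$T>1$ otherwise. It has independent censoring and a correct score. We write the observed
law as a mixture of such laws.

By the first inequality in \eqref{eq:rec} we can split $N_1=N'+N''$, where $N''$ is the
latest part of $N_1$ of mass $op_0$. By the second,
\[
N'[t,1]=(N_1[t,1]-op_0)_+\le o\,N_c[t,1).
\]
For $0<y\le N'(0,1]$ put $t(y)=\sup\{t:N'[t,1]\ge y\}$ and
$c(y)=\sup\{c:oN_c[c,1)\ge y\}$. Then $t(y)\le c(y)<1$. Under Lebesgue measure, $t(y)$
has image $N'$ and $c(y)$ has an image $N^*\le oN_c$. Mix the following laws.
\begin{itemize}
\item $P^{t,1}$ with weight $N''(dt)/(1-s)$. This produces the events $N''$ and the
event-free mass $p_0$.
\item $P^{t(y),c(y)}$ with weight $dy/(1-s)$. This produces the events $N'$ and the
censorings $N^*/o$.
\item $P^{1,c}$ with weight $(N_c-N^*/o)(dc)$. This produces the remaining censorings.
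\end{itemize}
The mixture reproduces the observed law, so its weights sum to $1$. The construction
is measurable in $x$, and so the mixing variable can be written as a measurable
function of $x$ and a uniform $z$. Lemma~\ref{lem:hide} applies, and every law in its
$\mathcal Q$ has a correct score. The argument leading to \eqref{eq:np}, with $P$ in
place of $P^\circ$, gives (a).

\emph{Part} (b). Every law with a correct score is reconcilable. Indeed $p_0=sG(1)$ and
$N_1(0,1]\ge(1-s)G(1)$, while $N_1[t,1]\le(1-s)G(t)$ and $p_0+N_c[t,1)\ge sG(t)$.

With $s=\ph_0(X)$, define variables with values in $[-1,1]$ by
\begin{align*}
Z_0&=(1-s)\1\{\Delta=1,Y=0\}-s\1\{\Delta=1,Y=1\},\\
Z_t&=s\1\{\Delta=1,Y=1,T\ge t\}
-(1-s)\big(\1\{\Delta=1,Y=0\}+\1\{\Delta=0,C\ge t\}\big).
\end{align*}
Enumerate the products $\1\{X\in E\}Z_t$, where $t\in[0,1]$ is rational and $E$ belongs
to a countable algebra generating the Borel sets. The tails in \eqref{eq:rec} are
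left-continuous in $t$, so a law is reconcilable if and only if all these products have
mean at most $0$. Reject when one of the first $n$ sample means exceeds
$2(\log n/n)^{1/2}$. By Hoeffding's inequality a reconcilable law is rejected with
probability at most $1/n$. By the law of large numbers any other law is rejected with
probability tending to $1$.

If $n\le1/\alpha$, return both labels. Otherwise put $\alpha_n=\alpha-1/n$ and
$\omega_i=\Delta_i/\Gh(m_i\mid X_i)$, and let
\[
\widetilde q=\inf\Big\{q:\sum_i\omega_i\1\{Y_i\in S_q(X_i)\}
\ge(1-\alpha_n)\Big(\sum_i\omega_i+\frac1g\Big)\Big\}.
\]
Set $\qh_n=\widetilde q$ if the test rejects, and
$\qh_n=\max(\widetilde q,q_{\alpha_n})$ if it does not.

When $G=\Gh\ge g$, the threshold $\widetilde q$, with its true weights and constant
atom $1/g$, has marginal coverage at least $1-\alpha_n$ (Yang and Zhao, 2026, Lemma~2).
Since $\qh_n\ge\widetilde q$, the procedure is then valid. When the score is correct,
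$\qh_n\ge q_{\alpha_n}$ except with probability $1/n$, so the coverage is at least
$1-\alpha_n-1/n=1-\alpha+2/n-1/n\ge1-\alpha$. Finally let $G=\Gh$. The weighted
empirical distribution function converges uniformly to the continuous function $H_P$,
so $H_P(\widetilde q)\to1-\alpha$. Also $q_{\alpha_n}\downarrow q_\alpha$. The two
stated limits follow from the behaviour of the test. \qed

\paragraph{Proof of Corollary~\ref{cor:range}.}
With $G=\Gh$ fixed, the conditions \eqref{eq:rec} are linear in the law of $T$, so the
possible values of $\pi_0$ form an interval. Let $\Gamma(t)=p_0+N_c[t,1)$, and let
$R(t)=\Gamma(t)+N_1[t,1]$ be the probability of being at risk at $t$. The second
condition in \eqref{eq:rec} reads $sR\le\Gamma$. Note that $p_0=\pi_0g_x$.

\emph{Upper endpoint.} The first condition gives $(1-s)\pi_0g_x\le s(1-\pi_0)$, that
is, $\pi_0\le s/\{s+g_x(1-s)\}$. Conversely take any $\pi_0\ge s$ strictly below this
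value, and put all events at one time $t_0$. The first condition holds for small $t_0$,
because $\Gh(t_0)\to1$. The second is trivial for $t>t_0$, and for $t\le t_0$ it
follows from $N_1[t,1]\le(1-\pi_0)\Gh(t)\le(1-s)R(t)$. If $g_x=1$, both endpoints equal
$s$, which is attained below.

\emph{Lower endpoint.} As measures,
\[
-d\Gamma=dN_c\le R\,\frac{-d\Gh}{\Gh}\le\frac\Gamma s\,\frac{-d\Gh}{\Gh}.
\]
So $\Gamma\,\Gh^{-1/s}$ is non-decreasing. Its value at $0$ is at least $s$, which gives
$p_0\ge s\,g_x^{1/s}$ and $\pi_0\ge s\,g_x^{(1-s)/s}$. For equality take
$U=\Gh^{(1-s)/s}$ on $[0,1)$, and let a fraction $1-s$ of the remaining subjects fail
at time $1$. Then $R=\Gh^{1/s}$ and $\Gamma=sR$. Also $N_1(0,1]=1-s$ and $p_0\le s$,
so both conditions hold. \qed

\end{document}
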